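\documentclass{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{pf}[1]{\par\medskip\noindent\textbf{Proof of #1:}\ }{\hfill$\square$\par}
\newcommand{\hl}{\underline{h}_n}
\newcommand{\hu}{\overline{h}_n}
\newcommand{\hh}{\hat h_n}
\newcommand{\htl}{\tilde h_n}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cI}{\mathcal I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\tod}{\stackrel{d}{\rightarrow}}
\newcommand{\topr}{\stackrel{p}{\rightarrow}}

\begin{document}

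\begin{center}
{\large\sc On the Limit Laws of the Local Polynomial Regression Estimator\\ with Stochastic Bandwidths: A Sharp Entropy Condition}\\[.2in]
Claude. Autonomous unpublished manuscript\\[.2in]
\end{center}

\noindent\textbf{Abstract.} Local polynomial estimators are known to be asymptotically normal when their data driven bandwidth is asymptotically equivalent to a nonstochastic sequence. For strong mixing processes we replace this requirement by a sharp entropy condition. Suppose the bandwidth is equivalent to one that has Shannon entropy $\cH_n$ and is computed from an initial fraction $\lambda_n\le1$ of the sample. Then normality holds at every prescribed point if $\lambda_n\cH_n\to0$, and it can fail otherwise. We also determine all possible limit laws at the threshold, both at one point and on a growing grid. For bandwidths that use the whole sample, the limit laws on a grid form exactly a relative entropy ball around the normal law. The theorem of \citet{MS} is the case $\cH_n=0$, which we obtain under weaker assumptions.

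\section{Introduction}

The distribution theory of kernel smoothers was developed for nonstochastic bandwidths, while the bandwidths used in applications depend on the data. Let $\{(Y_t,X_t)\}$ be a strictly stationary sequence in $\R^2$ with regression function $m(x)=E(Y_t|X_t=x)$, conditional variance $\sigma^2(x)$ and design density $f$. The local polynomial estimator of order $p$ is
$$
b_n(x;h)=\underset{b_0,\dots,b_p}{\operatorname{argmin}}\sum_{t=1}^n\Big(Y_t-\sum_{j=0}^pb_j(X_t-x)^j\Big)^2K\Big(\frac{X_t-x}{h}\Big).
$$
\citet{MF} proved its asymptotic normality under strong mixing for nonstochastic $h_n$. \citet{MS} showed that the limit is the same for a stochastic bandwidth $\hh$ that stabilizes, in the sense that
\begin{equation}\label{stab}
\hh/h_n\topr1\quad\text{for some nonstochastic } h_n .
\end{equation}
Earlier results of this kind are due to \citet{BF} and \citet{Zi} for $p=0$, and to \citet{LR} for cross validation with $p=1$. Condition (\ref{stab}) has to be verified selector by selector, as in \citet{XL}. It is not available for a bandwidth chosen by inspecting a pilot fit, or by an arbitrary search over a grid.

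Without (\ref{stab}), the known results control the worst bandwidth in a range $[\hl,\hu]$. Rates of convergence that are uniform in the bandwidth were obtained by \citet{EM} and \citet{DEM} for independent and identically distributed (IID) data, and by \citet{Es} and \citet{AP} under mixing. For IID data, \citet{AK} approximate the law of the largest $t$-statistic over the range, which grows like $\sqrt{2L_n}$ with
$$L_n=\log\log(\hu/\hl).$$
These results do not say when the estimator at the selected bandwidth is normal, nor which other laws it can have.

In this paper we address both questions. Suppose $\hh/\htl\topr1$, where $\htl$ has Shannon entropy $\cH_n$ and is a function of the first $n\lambda_n$ observations. The estimator itself always uses all $n$ observations. Every bandwidth in the range admits such a description with $\lambda_n=1$ and $\cH_n\le(1+o(1))L_n$, and (\ref{stab}) is the case $\cH_n=0$. Let $Z$ be standard normal. We prove the following.
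\begin{enumerate}
\item At every prescribed point the estimator is asymptotically normal if $\lambda_n\cH_n\to0$, and no weaker bound on the entropy suffices (Theorem \ref{thm:main}). This covers ratios $\hh/h_n$ with a random limit. It also covers \emph{every} rule based on the first $o(n/\log\log n)$ observations for which $\hh\topr0$ and $n\hh\topr\infty$.
\item If $\lambda_nL_n\to\theta$, the possible limits of the standardized estimator at one point are exactly the laws of $W+Z$, with $W$ independent of $Z$ and $|W|^2\le2\theta$ (Theorem \ref{thm:one}).
\item On a grid of $N_n\to\infty$ points, the possible limits of the average law are determined by the limits of $\lambda_n$ and of $\lambda_n\cH_n/N_n$ (Theorem \ref{thm:grid}). For $\lambda_n=1$ and $\cH_n/N_n\to\theta$, they are exactly the laws whose relative entropy with respect to the standard normal law is at most $\theta$.
\end{enumerate}
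The converse statements hold for every process that satisfies our assumptions.

The idea of bounding the effect of selection by the information it uses is taken from \citet{RZ}. They bound the bias of a statistic selected from finitely many sub-Gaussian ones, and they note that selecting on an IID subsample multiplies the information by the sampling fraction. \citet{Ba} shows that coverage survives selection when the information used is negligible. Here the entropy may diverge, the statistics have only slightly more than two moments, and their dependence is controlled only by a polynomial mixing rate. The main technical step is a Gaussian approximation whose errors are summable over all scales of the bandwidth. It relies on an inequality of \citet{Rio} and on Lindeberg's method, which \citet{El} used to treat density estimators under minimal bandwidth conditions. As in \citet{BF} and \citet{MS}, we view the estimator as a process indexed by the bandwidth.

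\section{Preliminary Results and Assumptions}

Let $\epsilon_t=Y_t-m(X_t)$, $v(u)=(1,u,\dots,u^p)^\top$ and
$$
s_{n,l}(x;h)=\frac1{nh}\sum_{t=1}^nK\Big(\frac{X_t-x}h\Big)\Big(\frac{X_t-x}h\Big)^l,\qquad
G_n^*(x;h)=\frac1{nh}\sum_{t=1}^nK\Big(\frac{X_t-x}h\Big)v\Big(\frac{X_t-x}h\Big)\epsilon_t .
$$
Put $S_n(x;h)=\{s_{n,i+j}(x;h)\}_{i,j=0}^p$ and $\Delta_n(x;h)=S_n(x;h)^{-1}G_n^*(x;h)$, where the inverse of a singular matrix is read as zero. Thus $\Delta_n$ is $\mathrm{diag}\{h^j\}_{j=0}^p\,b_n(x;h)$ minus the same expression computed from the responses $m(X_t)$. It is the centered estimator treated in the proof of Theorem 3.1 of \citet{MS}.

Fix a nonempty compact set $\cX\subset\R$, which may be a single point, and an open set $U\supset\cX$. Let $\mathcal F_s^t$ be the $\sigma$-algebra generated by the observations with indices from $s$ to $t$, and let
$$\alpha(l)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F_{-\infty}^0,\ B\in\mathcal F_l^\infty\}.$$
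All $\sigma$-algebras are completed, so that the suprema below are measurable. The positive constants $C$ and $c$ may change from line to line. Unless a subscript says otherwise, they depend only on the law of the process and on $\cX$, $U$, $K$ and $p$.

\medskip
\noindent\textbf{B1.} The process is strictly stationary, and $\sum_{l\ge1}l^a\alpha(l)^{1-2/\delta}<\infty$ for some $\delta>2$ and $a>1-2/\delta$.

\smallskip
\noindent\textbf{B2.} $K$ is a probability density of bounded variation that vanishes outside $[-1,1]$.

\smallskip
\noindent\textbf{B3.} On $U$, $X_0$ has a density $f\le C$, and $E(|Y_0|^\delta|X_0=u)\le C$. The functions $f$ and $\sigma^2$ are positive and continuous at each point of $\cX$.

\smallskip
\noindent\textbf{B4.} On $U^2$ and for all $l\ge1$, $(X_0,X_l)$ has a density bounded by $C$, and $E(Y_0^2+Y_l^2|X_0=u,X_l=u')\le C$.
\medskip

B1 is the mixing condition of \citet{MS}. The bounds in B3 and B4 are their A5.1 and A6, in the locally uniform form in which their proofs use them. Their proofs also integrate the bounded derivative of $K$, so their kernel is in effect Lipschitz, whereas B2 allows jumps. We do not need their condition A7, which ties the bandwidth to the mixing rate. Nor do we need the continuity of the conditional law in their A8, or derivatives of $f$ and $\sigma^2$. We leave aside the degenerate case $\sigma^2(x)=0$.

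Throughout, $\hl$, $\hu$ and $n_1=n_1(n)\in\{1,\dots,n\}$ are nonstochastic, with
$$
\hu\to0,\qquad n\hl\to\infty,\qquad \Lambda_n=\log(\hu/\hl)\to\infty .
$$
We put $\lambda_n=n_1/n$ and $L_n=\log\Lambda_n$, so that $L_n\le\log\log n$ for large $n$. Let $\cB_n$ be the class of Borel functions of the first $n_1$ observations with values in $[\hl,\hu]$. The bandwidth $\hh$ is a positive Borel function of all $n$ observations.

\medskip
\noindent\textbf{B5.} 1. $P(\hl\le\hh\le\hu)\to1$. 2. $\hh/\htl\topr1$ for some $\htl\in\cB_n$ that takes finitely many values.
\medskip

With $\ent(t)=t\log(1/t)$, define
$$\cH_n=\sum_h\ent\big(P(\htl=h)\big),\qquad \cH_n(B)=\sum_h\ent\big(P(B\cap\{\htl=h\})\big)\quad\text{for an event }B.$$
A range satisfying B5.1 exists whenever $\hh\topr0$ and $n\hh\topr\infty$. Given B5.1, suppose that $\hh/h_n^*\topr1$ for some positive function $h_n^*$ of the first $n_1$ observations. This is always so if $n_1=n$. Project $h_n^*$ on $[\hl,\hu]$ and round it up to the grid $\{\hu\exp(-j/L_n):j\ge0\}$. The result satisfies B5.2 and takes at most $1+\Lambda_nL_n$ values, so that
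\begin{equation}\label{round}
\cH_n\le\log(1+\Lambda_nL_n)=(1+o(1))L_n .
\end{equation}

Let $\mu_l=\int u^lK(u)du$, $S=\int vv^\top K$ and $\tilde S=\int vv^\top K^2$. Let $\Phi=N(0,I)$ on $\R^{p+1}$, and let $Z\sim\Phi$ be independent of the data. We study the standardized estimator
$$T_n(x;h)=\sqrt{nhf(x)/\sigma^2(x)}\;\tilde S^{-1/2}S\,\Delta_n(x;h).$$
Put $w=f\sigma^2$ and $\psi=\tilde S^{-1/2}vK$, so that $\int\psi\psi^\top=I$. A \emph{stretch} is a possibly empty set $\cT$ of consecutive integers in $\{1,\dots,n\}$. For a stretch define
$$\Gamma_{\cT}(x;h)=\frac1{\sqrt{nhw(x)}}\sum_{t\in\cT}\epsilon_t\,\psi\Big(\frac{X_t-x}h\Big).$$
We write $\Gamma_1$ and $\Gamma_2$ for the stretches $\{1,\dots,n_1\}$ and $\{n_1+1,\dots,n\}$. Then
\begin{equation}\label{split}
T_n=\Pi_n(\Gamma_1+\Gamma_2),\qquad \Pi_n(x;h)=f(x)\tilde S^{-1/2}S\,S_n(x;h)^{-1}\tilde S^{1/2}.
\end{equation}

All lemmas assume B1 through B4. For $0<\ell\le1$, let $\cG(\ell)$ be the class of Borel functions $g$ with $|g|\le1$ that vanish outside some interval in $U$ of length at most $\ell$.

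\begin{lemma}\label{lem:mom}
Let $e_t$ stand for $\epsilon_t$, for $|\epsilon_t|$ or for $1$, and put $\xi_t(g)=e_tg(X_t)-E(e_tg(X_t))$. There is $q\in(2,3]$ such that the following hold for $g\in\cG(\ell)$ and $g'\in\cG(\ell')$.

(a) $\sum_{l\ge1}|E\xi_0(g)\xi_l(g')|\le C(\ell\ell')^{1/2+c}$.

(b) $E|\sum_{t=1}^k\xi_t(g)|^q\le C\{(k\ell)^{q/2}+k\ell\}$ for all $k\ge1$.

(c) If $J_0\subset U$ is an interval of length $\ell\in[1/n,1]$ and $\cT$ is a stretch, then
$$E\sup_{J\subset J_0}\Big|\sum_{t\in\cT}\xi_t(\one_J)\Big|^q\le C(n\ell)^{q/2},$$
where the supremum is over intervals.
\end{lemma}

\begin{lemma}\label{lem:design}
For each $l\ge0$, $\sup_{x\in\cX}E\sup_{h\in[\hl,\hu]}|s_{n,l}(x;h)-f(x)\mu_l|\to0$.
\end{lemma}

The errors in the next two lemmas are powers of
$$r_n(h)=h+\frac1{nh}\ \ge\ 2n^{-1/2}.$$
The sum of any such power over a geometric grid of fixed ratio in $[\hl,\hu]$ tends to zero. For this reason we need no further condition on the range.

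\begin{lemma}\label{lem:gauss}
There are $c_1,r_0\in(0,1)$ with the following property. Let $g_d\in\cG(\ell_d)$ for $d=1,\dots,D$, and suppose $\max_dr_n(\ell_d)\le r\le r_0$. For a stretch $\cT=\{t_0+1,\dots,t_0+|\cT|\}$, define $V\in\R^D$ and the matrix $\Sigma$ by
$$V_d=(n\ell_d)^{-1/2}\sum_{t\in\cT}\epsilon_tg_d(X_t),\qquad\Sigma_{dd'}=(\ell_d\ell_{d'})^{-1/2}\int g_dg_{d'}w .$$

(a) Let $\zeta\sim N(0,|\cT|\Sigma/n)$ be independent of the data. Let $F$ be bounded, with continuous partial derivatives of orders one to three bounded by $M$. If the event $A$ and the vector $W$ are $\mathcal F_{-\infty}^{t_0}$-measurable, then
$$|E\one_A\{F(W+V)-F(W+\zeta)\}|\le CMD^3r^{9c_1}.$$

(b) If $D\le r^{-c_1}$, an extension of the probability space carries $\zeta\sim N(0,|\cT|\Sigma/n)$ with $P(|V-\zeta|>r^{c_1})\le r^{c_1}$.
\end{lemma}

Points are called \emph{$s$-separated} if their mutual distances are at least $s$.

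\begin{lemma}\label{lem:unif}
There are $c_2>0$ and $C$, and for each $\eta\in(0,1/5)$ there is $r_\eta>0$, with the following property. Let $r=r_n(h)\le r_\eta$, and let $x_1,\dots,x_k\in\cX$ be $2h$-separated with $k\le r^{-c_2}$. Let $\cT$ be a stretch and $\lambda=|\cT|/n$. Then an extension of the probability space carries IID pairs $(Z_i,\Xi_i)$ with $Z_i\sim\Phi$, $\Xi_i\ge0$ and $\log E\exp(\Xi_i^2)\le1$ such that, with probability at least $1-r^{c_2}$,
$$\sup_{\tau\in[\exp(-3\eta),1]}|\Gamma_{\cT}(x_i;\tau h)-\sqrt\lambda Z_i|\le C\eta^{1/3}(1+\sqrt\lambda\,\Xi_i)\quad\text{for all }i\le k.$$
\end{lemma}

The next lemma bounds the effect of selection on $\Gamma_1$. The one after it shows that selection has no effect on $\Gamma_2$. Define
$$d_n(x)=E\big(1\wedge|\Gamma_1(x;\hh)-\Gamma_1(x;\htl)|\big),\qquad
\Psi_\lambda(\phi)=\lambda\log E\exp\{\phi(\sqrt\lambda Z)/\lambda\}.$$
A \emph{grid} of evaluation points is a nonstochastic $2\hu$-separated set $\{x_{n1},\dots,x_{nN_n}\}\subset\cX$, with $N_n\ge1$.

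\begin{lemma}\label{lem:ent}
Suppose B5 holds, and take a grid with $\lambda_n\cH_n/N_n=O(1)$. Then $N_n^{-1}\sum_id_n(x_{ni})\to0$. Moreover, for every bounded Lipschitz $\phi$ and all events $B_n$,
$$\frac1{N_n}\sum_{i=1}^{N_n}E\one_{B_n}\phi(\Gamma_1(x_{ni};\htl))\le\frac{\lambda_n\cH_n(B_n)}{N_n}+P(B_n)\Psi_{\lambda_n}(\phi)+o(1).$$
\end{lemma}

\begin{lemma}\label{lem:rest}
Suppose B5 holds. If $\phi$ is smooth with compact support, then uniformly in $x\in\cX$,
$$\big|E\phi(T_n(x;\hh))-E\phi\big(\Gamma_1(x;\htl)+\sqrt{1-\lambda_n}\,Z\big)\big|\le C_\phi d_n(x)+o(1).$$
\end{lemma}

The last lemma serves for the converses. It shows that a bandwidth can imitate any rule for selecting a column of a Gaussian array.

\begin{lemma}\label{lem:imit}
Suppose $n_1\to\infty$ and $\lambda_n\to\lambda$. Take a grid with $N_n=O(L_n)$, and integers $1\le M_n\le\Lambda_n/(6L_n)$. Let $\zeta_{ij}$, $i\le N_n$, $j\le M_n$, be IID with law $\Phi$. Let $j_n^*\in\{1,\dots,M_n\}$ be a random index that may depend on them in any way. Suppose that $\sqrt{\lambda_n}\zeta_{i_nj_n^*}\tod\nu$ for every nonstochastic choice of $i_n\le N_n$. Then there is $\hh\in\cB_n$ such that, for every such choice,
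$$T_n(x_{ni_n};\hh)\tod\nu*N(0,(1-\lambda)I).$$
This bandwidth takes at most $M_n$ values. After relabeling these values, its law is within $o(1)$ of that of $j_n^*$ in total variation.
\end{lemma}

\section{Main Results}

Our first theorem gives the sharp entropy condition for normality at a prescribed point.

\begin{theorem}\label{thm:main}
Suppose B1 through B4 hold and let $x\in\cX$.

(a) If B5 holds and $\lambda_n\cH_n\to0$, then
\begin{equation}\label{clt}
\sqrt{n\hh}\,\Delta_n(x;\hh)\tod N\Big(0,\frac{\sigma^2(x)}{f(x)}S^{-1}\tilde SS^{-1}\Big).
\end{equation}

(b) If $0\le\kappa_n\le L_n$ and $\lambda_n\kappa_n\not\to0$, then (\ref{clt}) fails for some finitely valued $\hh\in\cB_n$ with entropy at most $\kappa_n$.
\end{theorem}

By (\ref{round}), entropy beyond $(1+o(1))L_n$ is never needed. This explains the bound on $\kappa_n$.

\begin{corollary}\label{cor:cases}
Suppose B1 through B4 hold, $\hh\topr0$ and $n\hh\topr\infty$. Then (\ref{clt}) holds for every $x\in\cX$ in each of the following cases, where $h_n$ is nonstochastic.

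(i) $\hh/h_n$ converges in probability to a random variable with values in $(0,\infty)$.

(ii) $\hh$ is any function of the first $o(n/\log\log n)$ observations.

(iii) $\hh$ is any function of the first $o(n)$ observations with $\log(\hh/h_n)=O_p(1)$.
\end{corollary}

Case (i) with limit $1$ is Theorem 3.1 of \citet{MS}. The passage to a random limit parallels the central limit theorem of \citet{Re} for a random number of summands. The order in (ii) cannot be improved: apply Theorem \ref{thm:main}(b) with $\hl=n^{-1/4}$, $\hu=n^{-1/5}$ and $\kappa_n=L_n$. The next theorem describes what happens at the threshold.

\begin{theorem}\label{thm:one}
Suppose B1 through B4 hold, $x\in\cX$ and $\lambda_nL_n\to\theta\in[0,\infty)$.

(a) For any $\hh\in\cB_n$ the sequence $T_n(x;\hh)$ is tight. Each of its subsequential limits is the law of $W+Z$ for some $W$ that is independent of $Z$ and satisfies $|W|^2\le2\theta$ almost surely.

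(b) For each such $W$ there is $\hh\in\cB_n$ with $T_n(x;\hh)\tod W+Z$.
\end{theorem}

When $n_1=n$, the condition $\cH_n\to0$ implies (\ref{stab}). So for a single point and a rule that uses the whole sample, Theorem \ref{thm:main} shows that (\ref{stab}) is the best possible entropy condition. The situation changes when one bandwidth serves several points, because they must then share its entropy. Let $\KL(\cdot\|\cdot)$ denote relative entropy. For a law $\nu$ on $\R^{p+1}$ put
$$
\cI_\lambda(\nu)=\lambda\,\KL\big(\nu\,\|\,N(0,\lambda I)\big)\quad(0<\lambda\le1),\qquad\cI_0(\nu)=\frac12\int|y|^2\nu(dy),
$$
and define
$$\cQ(\lambda,\theta)=\{\nu*N(0,(1-\lambda)I):\ \cI_\lambda(\nu)\le\theta\}.$$
In particular, $\cQ(\lambda,0)=\{\Phi\}$ and $\cQ(1,\theta)=\{Q:\KL(Q\|\Phi)\le\theta\}$.

\begin{theorem}\label{thm:grid}
Suppose B1 through B4 hold, $\lambda_n\to\lambda\in[0,1]$ and $\theta\in[0,\infty)$. Take any grid, and let $Q_n$ be the average over $i\le N_n$ of the laws of $T_n(x_{ni};\hh)$.

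(a) If B5 holds and $\limsup\lambda_n\cH_n/N_n\le\theta$, then $\{Q_n\}$ is tight and all its subsequential limits belong to $\cQ(\lambda,\theta)$.

(b) Suppose $N_n\to\infty$, $0\le\kappa_n\le L_n$ and $\lambda_n\kappa_n/N_n\to\theta$. For each $Q\in\cQ(\lambda,\theta)$ there is a finitely valued $\hh\in\cB_n$, with entropy at most $\kappa_n$, such that $T_n(x_{ni_n};\hh)\tod Q$ for every nonstochastic choice of $i_n\le N_n$. In particular, $Q_n\to Q$ weakly.
\end{theorem}

The conclusions carry over to the estimation error once the leading bias is removed. Let $\hat H_n=\mathrm{diag}\{\hh^j\}_{j=0}^p$, $b(x)=(m^{(j)}(x)/j!)_{j=0}^p$ and $\mu=(\mu_{p+1},\dots,\mu_{2p+1})^\top$.

\begin{corollary}\label{cor:bias}
Suppose B1 through B4 and B5.1 hold, $m$ has $p+1$ continuous derivatives on $U$, and $n\hh^{2p+3}=O_p(1)$. Then for any nonstochastic $x_n\in\cX$,
$$\sqrt{n\hh}\Big(\hat H_n\{b_n(x_n;\hh)-b(x_n)\}-\frac{\hh^{p+1}m^{(p+1)}(x_n)}{(p+1)!}S^{-1}\mu\Big)=\sqrt{n\hh}\,\Delta_n(x_n;\hh)+o_p(1).$$
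\end{corollary}

\section{Coverage Probabilities}

Since the sets of limit laws are exact, so are the resulting worst case coverage probabilities. A standardized coordinate of $\Delta_n$ has the form $u^\top T_n$ for a unit vector $u$. Let
$$\mathrm{cp}_n(x)=P(|u^\top T_n(x;\hh)|\le z),\qquad z>0,$$
be the coverage of the usual interval when the bias is disregarded. Its nominal value is $\gamma_0=P(|N(0,1)|\le z)$. Write $\kl(\gamma,\gamma_0)=\gamma\log\frac\gamma{\gamma_0}+(1-\gamma)\log\frac{1-\gamma}{1-\gamma_0}$.

\begin{corollary}\label{cor:cover}
Suppose B1 through B4 hold.

(a) If $x\in\cX$ and $\lambda_nL_n\to\theta<\infty$, the minimum of $\liminf\mathrm{cp}_n(x)$ over all sequences $\hh\in\cB_n$ is $P(|N(\sqrt{2\theta},1)|\le z)$.

(b) Let $0<\gamma<\gamma_0$, and let $N_n^*$ be the largest number of $2\hu$-separated points of $\cX$ at which $\mathrm{cp}_n(x)\le\gamma$. For every bandwidth satisfying B5.1,
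$$N_n^*\le(1+o(1))\frac{\log\log(\hu/\hl)}{\kl(\gamma,\gamma_0)}.$$
If $\cX$ is a nondegenerate interval and $\hu L_n\to0$, equality holds for some such bandwidth.
\end{corollary}

For a nominal level of $0.95$, the minimum in (a) is about $0.93$ when $\theta=0.1$ and about $0.83$ when $\theta=0.5$. By (b), the number of separated points at which one bandwidth can reduce the coverage to one half is asymptotically at most $1.21\,L_n$.

\section{Final Remarks}

The effect of a stochastic bandwidth on the limit law is governed by $\lambda_n\cH_n/N_n$. Normality holds when this ratio vanishes, and Theorems \ref{thm:one} and \ref{thm:grid} list the laws that can appear at the threshold. The bandwidths in our converses depend on the law of the process. They show what cannot be excluded without further knowledge of the selector, and they do not imply that any given selector, such as cross validation, behaves badly. The use of an initial stretch matters only because of dependence. For IID data, any $n_1$ observations chosen in advance may be used instead.

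\section*{Appendix: Proofs}

All arguments are equally valid along subsequences of sample sizes. Since $\alpha$ is nonincreasing, B1 gives
$$\alpha(l)\le Cl^{-\beta},\qquad\beta=\frac{1+a}{1-2/\delta}>2 .$$
By B3 and compactness, $f$ and $w$ are bounded away from zero on $\cX$, and
$$\omega(h)=\sup\{|f(u)-f(x)|+|w(u)-w(x)|:x\in\cX,\ |u-x|\le h\}\to0\quad\text{as }h\to0.$$

We use two inequalities for mixing sequences. Davydov's inequality states that $|\mathrm{Cov}(\xi,\xi')|\le8\alpha^{1-1/s-1/s'}\|\xi\|_s\|\xi'\|_{s'}$ for $1/s+1/s'<1$, where $\alpha$ is the mixing coefficient between $\xi$ and $\xi'$. Next, let $\{V_j\}$ be strictly stationary and centered, with mixing coefficients $\alpha_V$. Let $Q_V$ be the inverse of the tail function of $|V_1|$, and put $\varsigma_k^2=\sum_{i,j\le k}|EV_iV_j|$. Theorem 6.3 of \citet{Rio} gives, for $q>2$,
$$E\Big|\sum_{j\le k}V_j\Big|^q\le C_q\Big\{\varsigma_k^q+k\int_0^1\Big(1+\sum_{j\ge1}\one\{u<2\alpha_V(j)\}\Big)^{q-1}Q_V(u)^qdu\Big\}.$$
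For $q<\delta$, H\"older's inequality turns this into
\begin{equation}\label{rio}
E\Big|\sum_{j\le k}V_j\Big|^q\le C_q\Big\{\varsigma_k^q+kE|V_1|^q+k\|V_1\|_\delta^q\sum_{j\ge2}j^{q-2}\alpha_V(j)^{1-q/\delta}\Big\}.
\end{equation}

Finally, a scalar or vector function $g$ of bounded variation that vanishes outside $[-1,1]$ can be written, at every $u$, as
\begin{equation}\label{bv}
g(u)=\int\one_{J_s}(u)\varrho(ds),
\end{equation}
with intervals $J_s\subset[-1,1]$ and a finite signed or vector measure $\varrho$. Indeed, on $[-1,1]$ each coordinate is a difference of two bounded nonnegative nondecreasing functions, and any such function satisfies $g_1(u)=\int_0^{\sup g_1}\one\{g_1(u)>s\}ds$.

\begin{pf}{Lemma \ref{lem:mom}}
By B3, $m$ is bounded on $U$. Hence, for intervals $J,J'\subset U$ of lengths at most $\ell,\ell'$, for $1\le s\le\delta$ and for $l\ge1$,
\begin{equation}\label{basic}
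E|e_0|^s\one_J(X_0)\le C\ell,\qquad E(e_0^2+e_l^2)\one_J(X_0)\one_{J'}(X_l)\le C\ell\ell'.
\end{equation}
Fix $\gamma\in(0,1)$ with $a\gamma>1-2/\delta$.

(a) Let $y=\sqrt{\ell\ell'}$. By (\ref{basic}) and Davydov's inequality, the $l$th term is at most $C\min(y^2,l^{-1-a}y^{2/\delta})$. Splitting the sum at $\lceil y^{-\gamma}\rceil$ gives the bound $C(y^{2-\gamma}+y^{a\gamma+2/\delta})$, and both exponents exceed one. In particular, for every finite index set $\mathcal A$,
\begin{equation}\label{var}
\sum_{s,t\in\mathcal A}|E\xi_s(g)\xi_t(g)|\le C|\mathcal A|\ell .
\end{equation}

(b) Let $k_0=\lceil\ell^{-\gamma}\rceil$ and $q=2+\vartheta(\delta-2)$, with $\vartheta>0$ small. First take $k\le k_0$. Let $J$ be the interval that carries $g$, and put $V=\sum_{t\le k}e_tg(X_t)$ and $R=\sum_{t\le k}\one_J(X_t)$. By (\ref{basic}), $E|V|^q\one\{R\le1\}\le Ck\ell$ and $E|V|^\delta\le Ck^\delta\ell$. When $R\ge2$ we have $R\le2(R-1)$, so the Cauchy--Schwarz inequality gives
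$$V^2\le R\sum_te_t^2\one_J(X_t)\le2\sum_{s\ne t}e_t^2\one_J(X_s)\one_J(X_t).$$
Thus $EV^2\one\{R\ge2\}\le C(k\ell)^2$. By H\"older's inequality,
$$E|V|^q\one\{R\ge2\}\le C(k\ell)^{2(1-\vartheta)}(k^\delta\ell)^\vartheta\le Ck\ell\cdot\ell^{(1-\gamma)(1-\vartheta)-\gamma(\delta-1)\vartheta}.$$
The last exponent is positive for small $\vartheta$. Hence $E|V-EV|^q\le Ck\ell$ for $k\le k_0$.

For $k>k_0$, cut the sum into $\lfloor k/k_0\rfloor$ centered block sums $V_j$ of length $k_0$ and a shorter remainder. The first case covers the remainder. Apply (\ref{rio}) to the $V_j$. Its first two terms are at most $C(k\ell)^{q/2}$ and $Ck\ell$, by (\ref{var}) and the first case. Also $\|V_1\|_\delta\le Ck_0\ell^{1/\delta}$ and $\alpha_V(j)\le\alpha((j-1)k_0)$. With $\beta_q=\beta(1-q/\delta)$, the third term is therefore at most
$$Ck\ell\cdot\ell^{\gamma(\beta_q-q+1)-(1-q/\delta)}\sum_{j\ge2}j^{q-2-\beta_q}.$$
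At $q=2$ we have $\beta_q=1+a$. So the series converges, and the exponent in the second power of $\ell$ is $a\gamma-(1-2/\delta)>0$. Both facts persist for small $\vartheta$, which proves (b).

(c) Partition $J_0$ dyadically, down to the largest level $j_0$ with $2^{j_0}\le\sqrt{n\ell}$. For $j\le j_0$ we have $n\ell2^{-j}\ge1$. By (b), the maximum of $|\sum_{\cT}\xi_t(\one_J)|$ over the $2^j$ cells $J$ of level $j$ then has $L^q$ norm at most $C2^{j/q}(n\ell2^{-j})^{1/2}$. These bounds add up to at most $C\sqrt{n\ell}$, because $q>2$.

Any subinterval of $J_0$ is a disjoint union of at most two cells of each level and of at most two pieces, each inside a cell of level $j_0$. For a piece $J$ inside such a cell $J'$,
$$\Big|\sum_{\cT}\xi_t(\one_J)\Big|\le\Big|\sum_{\cT}\big\{|e_t|\one_{J'}(X_t)-E|e_t|\one_{J'}(X_t)\big\}\Big|+Cn\ell2^{-j_0}.$$
The maximum of the first term over $J'$ is bounded as before, with $|e_t|$ in place of $e_t$. The second term is at most $C\sqrt{n\ell}$.
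\end{pf}

\begin{pf}{Lemma \ref{lem:design}}
We have $|Es_{n,l}(x;h)-f(x)\mu_l|\le\omega(\hu)$ for $h\le\hu$. Apply (\ref{bv}) to $u^lK(u)$ and use Lemma \ref{lem:mom}(c) with $e_t=1$. For $h\in[\hl,\hu]$ and large $n$, this gives
$$E\sup_{h'\in[h/2,h]}|s_{n,l}(x;h')-Es_{n,l}(x;h')|\le C_l(nh)^{-1/2}.$$
The sum of these bounds over $h=2^{-j}\hu\ge\hl$ is $O((n\hl)^{-1/2})$.
\end{pf}

\begin{pf}{Lemma \ref{lem:gauss}}
(a) Let $l_n=\lfloor n^{3/4}\rfloor$, $s_n=\lfloor n^{1/2}\rfloor$ and $y=l_n/n$. Note that $y\le r^{1/2}$. Divide $\cT$ into $k=\lfloor|\cT|/(l_n+s_n)\rfloor\le1/y$ blocks of length $l_n$, each preceded by a gap of length $s_n$, and a remainder. Let $V^{(j)}$ be the contribution of block $j$ to $V$.

At most $Cn^{3/4}$ indices lie outside the blocks. By (\ref{var}), dropping them changes the expectation by at most $CMDn^{-1/8}$. At the same cost we replace $\zeta$ by $\sum_{j\le k}\zeta^{(j)}$, where the $\zeta^{(j)}\sim N(0,y\Sigma)$ are independent of each other and of the data. By Lemma \ref{lem:mom},
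\begin{equation}\label{blocks}
E|V^{(j)}_d|^q+E|\zeta_d^{(j)}|^q\le C\{y^{q/2}+y(n\ell_d)^{1-q/2}\}\le Cyr^c,\qquad
|EV_d^{(j)}V_{d'}^{(j)}-y\Sigma_{dd'}|\le Cyr^c .
\end{equation}

Put $F_j(z)=EF(z+\sum_{i>j}\zeta^{(i)})$ and $W_j=W+\sum_{i<j}V^{(i)}$. The difference that remains to be bounded is
$$\sum_{j\le k}E\one_A\{F_j(W_j+V^{(j)})-F_j(W_j+\zeta^{(j)})\}.$$
Expand both terms to second order at $W_j$. For an increment $z$ with $|z|_1=\sum_d|z_d|$, the remainder is at most $CM\min(|z|_1^2,|z|_1^3)\le CM|z|_1^q$. By (\ref{blocks}), the remainders contribute at most $CMD^3r^c$ in total.

The pair $(\one_A,W_j)$ is independent of $\zeta^{(j)}$, and it is separated from the centered vector $V^{(j)}$ by a gap of length $s_n$. By Davydov's inequality and (\ref{blocks}), the terms of first and second order contribute at most
$$CMk\big\{D\alpha(s_n)^{1/2}y^{1/2}+D^2\alpha(s_n)^{1-2/q}y^{2/q}+D^2yr^c\big\}.$$
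This is at most $CMD^2r^c$, since $k\le1/y$ and $\alpha(s_n)/y\le Cn^{-3/4}$. Taking $c_1$ small enough proves (a).

(b) Let $\varepsilon=r^{c_1}$. For a closed set $B\subset\R^D$, let $B^\varepsilon$ be its closed $\varepsilon$-neighborhood. Convolve $\one_{B^{\varepsilon/2}}$ with the $D$-fold product of a fixed smooth density, rescaled to have support in $[-\varepsilon/(2\sqrt D),\varepsilon/(2\sqrt D)]$. The result $F$ satisfies $\one_B\le F\le\one_{B^\varepsilon}$, and we may take $M=CD^{3/2}\varepsilon^{-3}$. By (a),
$$P(V\in B)\le P(\zeta\in B^\varepsilon)+Cr^{3c_1/2}\le P(\zeta\in B^\varepsilon)+\varepsilon$$
if $r_0$ is small. By Strassen's theorem \citep[Theorem 11.6.2]{Du}, these inequalities for all closed $B$ yield a coupling of the two laws with $P(|V-\zeta|>\varepsilon)\le\varepsilon$. We realize it by drawing $\zeta$ from its conditional law given $V$.
\end{pf}

\begin{pf}{Lemma \ref{lem:unif}}
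We may assume $\lambda>0$. Let $c_2=c_1(q-2)/24$ and $M=\lceil r^{-c_1/4}\rceil$. For intervals $J\subset[-1,1]$ put
$$R_i(J)=(nhw(x_i))^{-1/2}\sum_{t\in\cT}\epsilon_t\one\{X_t\in x_i+hJ\}.$$
Partition each window $[x_i-h,x_i+h]$ into $2M$ cells of length $h/M$. For small $r$ we have $r_n(h/M)\le Mr\le r^{1/2}$ and $2Mk\le r^{-c_1/2}$. So Lemma \ref{lem:gauss}(b) applies to the indicators of all the cells, with $r^{1/2}$ in place of $r$. The cells overlap in null sets, so the Gaussian coordinates $\zeta_{id}$ are independent. Let
$$t_{id}=\frac1{hw(x_i)}\int_{x_i-h}^{x_i-h+dh/M}w,\qquad d=0,\dots,2M .$$
Then $|t_{id}-d/M|\le C\omega(h)$. On a further extension there are independent Brownian motions $\mathbb B_i$ on $[0,3]$ with
$$(Mw(x_i))^{-1/2}\zeta_{id}=\sqrt\lambda\{\mathbb B_i(t_{id})-\mathbb B_i(t_{i,d-1})\}.$$

Two estimates follow. First, outside an event of probability $r^{c_1/2}$, the value of $R_i$ on any union of consecutive cells is within $Cr^{c_1/2}$ of the corresponding increment of $\sqrt\lambda\,\mathbb B_i$, by the Cauchy--Schwarz inequality. Second, by Lemma \ref{lem:mom}(c), the probability that some $|R_i|$ exceeds $\eta$ on some subinterval of a cell is at most $C\eta^{-q}kM^{1-q/2}\le C\eta^{-q}r^{2c_2}$.

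Let $\|\mathbb B_i\|$ be the H\"older seminorm of order $1/3$ on $[0,3]$. If $r_\eta$ is small, the two estimates give the following with probability at least $1-r^{c_2}$. For all $i$, all $\tau\in[\exp(-3\eta),1]$ and all intervals $J\subset[-1,1]$ with endpoints $u^-\le u^+$,
\begin{equation}\label{incr}
\big|R_i(\tau J)-\sqrt\lambda\{\mathbb B_i(1+u^+)-\mathbb B_i(1+u^-)\}\big|\le3\eta+2\sqrt\lambda(4\eta)^{1/3}\|\mathbb B_i\| .
\end{equation}
Here we moved the endpoints of $\tau J$ to the nearest cell boundaries on their left. We also used $|\tau u^\pm-u^\pm|\le3\eta$ and $1/M+C\omega(h)\le\eta$.

Represent $\psi$ as in (\ref{bv}), and put $Z_i=\int\{\mathbb B_i(1+u_s^+)-\mathbb B_i(1+u_s^-)\}\varrho(ds)$, where $u_s^\pm$ are the endpoints of $J_s$. This vector is centered and Gaussian with covariance $\int\psi\psi^\top=I$, and $|Z_i|\le C\|\mathbb B_i\|$. An almost surely finite seminorm of a Gaussian process has a finite exponential square moment \citep{Fe}. So $\Xi_i=c\|\mathbb B_i\|$ satisfies $\log E\exp(\Xi_i^2)\le1$ for a small absolute constant $c$. Finally,
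$$\Gamma_{\cT}(x_i;\tau h)=\tau^{-1/2}\int R_i(\tau J_s)\varrho(ds),\qquad|\tau^{-1/2}-1|\le C\eta,$$
and the lemma follows by integrating (\ref{incr}).
\end{pf}

\medskip
The next two proofs share a discretization. Fix $\eta\in(0,1/5)$. For $j\ge0$ let $h_j=\hu\exp(-j\eta)$, $\mathcal J_j=[h_{j+3},h_j]$ and $\rho_j=r_n(h_j)$. Let $A_j\in\mathcal F_1^{n_1}$ be the event that
$$\max\{0,\lfloor\eta^{-1}\log(\hu/\htl)\rfloor-1\}=j .$$
On $A_j$ we have $\htl\in\mathcal J_j$. The event $\mathcal E_n=\{\hh\le\hu,\ |\log(\hh/\htl)|\le\eta\}$ has probability tending to one, and on $A_j\cap\mathcal E_n$ we also have $\hh\in\mathcal J_j$. Only indices with $h_j\ge\hl$ can occur, and all sums over $j$ are restricted to them. For every $c>0$,
\begin{equation}\label{sum}
\sum_j\rho_j^c\le C_{c,\eta}\{\hu^{\,c}+(n\hl)^{-c}\}\to0 .
\end{equation}

\begin{pf}{Lemma \ref{lem:ent}}
Fix $j$, and write $A=A_j\cap B_n$, $\pi_j=P(A)$ and $k=\min(N_n,\lfloor\rho_j^{-c_2}\rfloor)$. Choose any $k$ points of the grid, call them $x_1,\dots,x_k$, and apply Lemma \ref{lem:unif} to $\Gamma_1$ with $h=h_j$. Jensen's inequality under $P(\cdot|A)$ gives
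$$E\one_A\xi\le\ent(\pi_j)+\pi_j\log E\exp(\xi)$$
for any $\xi$ that is bounded below. We take $\xi=\lambda_n^{-1}\sum_i\phi(\sqrt{\lambda_n}Z_i)$ and then $\xi=\sum_i\Xi_i^2$. Since $1/k\le1/N_n+2\rho_j^{c_2}$ and $\ent\le1$, independence gives
$$\frac1k\sum_iE\one_A\phi(\sqrt{\lambda_n}Z_i)\le y_j+\pi_j\Psi_{\lambda_n}(\phi),\qquad
\frac1k\sum_iE\one_A\lambda_n\Xi_i^2\le y_j+\pi_j,$$
where $y_j=\lambda_n\ent(\pi_j)/N_n+2\rho_j^{c_2}$. As $\sqrt{\lambda_n}\,\Xi_i\le1+\lambda_n\Xi_i^2$, the second bound implies
$$\frac1k\sum_iE\one_A\Big(1\wedge\sup_{h\in\mathcal J_j}|\Gamma_1(x_i;h)-\sqrt{\lambda_n}Z_i|\Big)\le z_j,\qquad z_j=C\eta^{1/3}(\pi_j+y_j)+\rho_j^{c_2}.$$
Consequently,
\begin{align*}
\frac1k\sum_iE\one_A\phi(\Gamma_1(x_i;\htl))&\le y_j+\pi_j\Psi_{\lambda_n}(\phi)+C_\phi z_j,\\
\frac1k\sum_iE\one_{A\cap\mathcal E_n}\big(1\wedge|\Gamma_1(x_i;\hh)-\Gamma_1(x_i;\htl)|\big)&\le2z_j .
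\end{align*}

These two inequalities no longer involve the coupling. Averaging them over all subsets of $k$ points shows that they hold for the mean over the whole grid. We now sum over $j$. Subadditivity of $\ent$ gives $\sum_j\ent(\pi_j)\le\cH_n(B_n)$. Comparison with the entropy of $(\htl,\one_{B_n})$ gives $\cH_n(B_n)\le\cH_n+\log2$. By (\ref{sum}),
$$\sum_jy_j\le\frac{\lambda_n\cH_n(B_n)}{N_n}+o(1),\qquad\sum_jz_j\le C\eta^{1/3}\Big(1+\frac{\lambda_n\cH_n}{N_n}\Big)+o(1).$$
Let $n\to\infty$ and then $\eta\to0$. The first inequality gives the bound for $\phi$. The second, with $B_n$ the sure event, gives the claim on $d_n$.
\end{pf}

\begin{pf}{Lemma \ref{lem:rest}}
Since $\phi$ has compact support, $\sup_y|\phi(\Pi y)-\phi(y)|\le C_\phi\|\Pi-I\|$ whenever $\|\Pi-I\|\le1/2$. By (\ref{split}), B5.1 and Lemma \ref{lem:design}, we may therefore replace $T_n(x;\hh)$ by $\Gamma_1(x;\htl)+\Gamma_2(x;\hh)$ at a cost of $C_\phi d_n(x)+o(1)$.

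Next we replace $\Gamma_2(x;\hh)$ by $\Gamma_2(x;h_j)$ on $A_j$. Split $\{n_1+1,\dots,n\}$ into its first $s_n=\lfloor\sqrt n\rfloor$ indices $\cT'$, or all of them if there are fewer, and the rest $\cT''$. By (\ref{basic}),
$$E\sup_{h\in\mathcal J_j}|\Gamma_{\cT'}(x;h)|\le Cs_nh_j/\sqrt{nh_j}\le C\rho_j^{1/2}.$$
Let $O_j=1\wedge\sup_{h\in\mathcal J_j}|\Gamma_{\cT''}(x;h)-\Gamma_{\cT''}(x;h_j)|$. By Davydov's inequality and Lemma \ref{lem:unif} with $k=1$,
$$E\one_{A_j}O_j\le P(A_j)EO_j+8\alpha(s_n)\le C\eta^{1/3}P(A_j)+\rho_j^{c_2}+C\rho_j^2.$$
By (\ref{sum}) and $P(\mathcal E_n)\to1$, the total cost of this replacement is at most $C_\phi\eta^{1/3}+o(1)$.

Finally, apply Lemma \ref{lem:gauss}(a) with $t_0=n_1$, $A=A_j$ and $D=p+1$. After a rescaling by a factor bounded away from zero and infinity, we take $W=\Gamma_1(x;\htl)$ and $V=\Gamma_2(x;h_j)$. At a cost of $C_\phi\rho_j^c$, this replaces $\Gamma_2(x;h_j)$ by an independent centered Gaussian vector with covariance
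$$(1-\lambda_n)\int\psi(u)\psi(u)^\top\frac{w(x+h_ju)}{w(x)}du=(1-\lambda_n)\{I+O(\omega(\hu))\}.$$
Replacing that vector by $\sqrt{1-\lambda_n}\,Z$ costs at most $C_\phi P(A_j)\omega(\hu)$. All these bounds are uniform in $x$. Sum over $j$, let $n\to\infty$ and then let $\eta\to0$.
\end{pf}

\begin{pf}{Lemma \ref{lem:imit}}
In this proof let $h_j=\hu\exp(-\Lambda_n/3)\Lambda_n^{-2(j-1)}$ for $j=1,\dots,M_n+1$. The bound on $M_n$ places these numbers in $[\hl\exp(\Lambda_n/3),\hu\exp(-\Lambda_n/3)]$. Hence $r_n(2h_j)\le\exp(-\Lambda_n/3)$ for large $n$.

Delete from $\Gamma_1(x_{ni};h_j)$ the terms with $|X_t-x_{ni}|\le h_{j+1}$. By (\ref{var}), the deleted part has second moment at most $C\Lambda_n^{-2}$. Since $N_nM_n=O(\Lambda_n)$, the largest deleted part is $o_p(1)$. The remaining weight functions have disjoint supports, up to null sets, for distinct pairs $(i,j)$. Apply Lemma \ref{lem:gauss}(b) with $r=\exp(-\Lambda_n/3)$ and $D=O(\Lambda_n)$. It realizes the IID array $(\zeta_{ij})$ in such a way that
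$$\max_{i,j}\big|\Gamma_1(x_{ni};h_j)-\sqrt{\lambda_n}\,\Sigma_{ij}^{1/2}\zeta_{ij}\big|\topr0,\qquad
\Sigma_{ij}=\int_{|u|>\Lambda_n^{-2}}\psi(u)\psi(u)^\top\frac{w(x_{ni}+h_ju)}{w(x_{ni})}du .$$
Here $\Sigma_{ij}\to I$ uniformly in $i$ and $j$. Draw $j_n^*$ from its conditional law given the array. Then $\Gamma_1(x_{ni_n};h_{j_n^*})\tod\nu$.

It remains to remove the auxiliary randomization. Let $R$ be the array $(\Gamma_1(x_{ni};h_j))_{i,j}$ with its coordinates rounded to multiples of $1/n$. It is a countably valued function of the first $n_1$ observations. Let $B$ be the event that $X_t\in U$ for some $t\le n_1$. Then $P(B)\to1$ by the ergodic theorem. By B3, the law of the first $n_1$ observations has no atoms on $B$. So each set $B\cap\{R=y\}$ can be split into Borel pieces, determined by those observations, with probabilities $P(B\cap\{R=y,\ j_n^*=j\})$, $j\le M_n$.

Put $\hat\jmath_n=j$ on the $j$th piece, and $\hat\jmath_n=1$ outside $B$. The laws of $(R,\hat\jmath_n)$ and $(R,j_n^*)$ differ by at most $1-P(B)$ in total variation. Thus $\hh=h_{\hat\jmath_n}$ belongs to $\cB_n$ and satisfies $\Gamma_1(x_{ni_n};\hh)\tod\nu$. Lemma \ref{lem:rest} with $\htl=\hh$, for which $d_n=0$, completes the proof.
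\end{pf}

\medskip
We prove Theorem \ref{thm:grid} first, since the other two theorems rest on its proof.

\begin{pf}{Theorem \ref{thm:grid}}
(a) Let $\nu_n$ be the average of the laws of $\Gamma_1(x_{ni};\htl)$. By Lemma \ref{lem:ent}, for every bounded Lipschitz $\phi$,
\begin{equation}\label{dv}
\int\phi\,d\nu_n\le\theta+\Psi_{\lambda_n}(\phi)+o(1).
\end{equation}
For $0<s<1$ and $R>0$, let $\phi_{s,R}(y)=s\min(|y|^2/2,R)$. Then
\begin{equation}\label{quad}
\Psi_{\lambda_n}(\phi_{s,R})\le\lambda_n\log E\exp(s|Z|^2/2)=\lambda_n\frac{p+1}2\log\frac1{1-s}.
\end{equation}
Taking $s=1/2$ gives $\limsup\nu_n(|y|^2\ge2R)\le C(1+\theta)/R$. Hence $\{\nu_n\}$ is tight.

Let $\nu_n\to\nu$ along a subsequence. If $\lambda=0$, then (\ref{dv}) and (\ref{quad}) give $\int\phi_{s,R}\,d\nu\le\theta$. Letting $s\to1$ and $R\to\infty$ yields $\cI_0(\nu)\le\theta$. If $\lambda>0$, then (\ref{dv}) gives $\int\phi\,d\nu-\Psi_\lambda(\phi)\le\theta$ for all bounded Lipschitz $\phi$. The Donsker--Varadhan formula \citep[Lemma 1.4.3]{DE} states that
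$$\KL(\nu\|\nu')=\sup_\phi\Big\{\int\phi\,d\nu-\log\int\exp(\phi)\,d\nu'\Big\},$$
where $\phi$ is bounded and continuous. By bounded pointwise approximation, Lipschitz $\phi$ suffice. So again $\cI_\lambda(\nu)\le\theta$.

By Lemmas \ref{lem:ent} and \ref{lem:rest}, along the same subsequence $Q_n$ converges vaguely to $\nu*N(0,(1-\lambda)I)$. The limit is a probability law, so the convergence is weak. Every subsequence contains a further subsequence of this kind, which proves (a).

(b) If $\theta=0$, take $\hh=\hu$ and apply (a) to the single point $x_{ni_n}$. Now let $\theta>0$. Then $\kappa_n\to\infty$, $N_n=O(L_n)$ and $n_1\to\infty$. Put
\begin{equation}\label{Mn}
M_n=\big\lfloor\min\{\exp(\kappa_n),\Lambda_n/(6L_n)\}\big\rfloor .
\end{equation}
Then $\log M_n\sim\kappa_n$, and a bandwidth with at most $M_n$ values has entropy at most $\kappa_n$. We choose the index in Lemma \ref{lem:imit} by rejection sampling. The link between this device and relative entropy is familiar in information theory; see \citet{HJ}.

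Let $\chi_n$ be a law with density $g_n$ with respect to $\Phi$, and let $\mathbf g_n(z_1,\dots,z_{N_n})=\prod_ig_n(z_i)$. Suppose that for some $\gamma\in(0,1)$,
\begin{equation}\label{rej}
\chi_n^{\otimes N_n}\big(\mathbf g_n>M_n^{1-\gamma}\big)\to0 .
\end{equation}
Given the array, accept the columns independently, column $j$ with probability $\min\{1,M_n^{\gamma-1}\mathbf g_n(\zeta_{1j},\dots,\zeta_{N_nj})\}$. Let $j_n^*$ be the first accepted column, or $1$ if there is none. By (\ref{rej}), $\int\min(\mathbf g_n,M_n^{1-\gamma})\,d\Phi^{\otimes N_n}\to1$. Each column is therefore accepted with probability $(1-o(1))M_n^{\gamma-1}$, and some column is accepted with probability tending to one. Given that event, the selected column has density proportional to $\min(\mathbf g_n,M_n^{1-\gamma})$. Its law is thus within $o(1)$ of $\chi_n^{\otimes N_n}$ in total variation.

Let $Q=\nu*N(0,(1-\lambda)I)$ and $W\sim\nu$, and assume first that $\cI_\lambda(\nu)<\theta$. Recall that $\lambda_nN_n^{-1}\log M_n\to\theta$.

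If $\lambda>0$, let $\chi_n$ be the law of $W/\sqrt\lambda$. By the law of large numbers, $\lambda_nN_n^{-1}\log\mathbf g_n\to\cI_\lambda(\nu)$ in $\chi_n^{\otimes N_n}$-probability. So (\ref{rej}) holds for small $\gamma$.

If $\lambda=0$, let $\chi_n$ be the law of $W/\sqrt{\lambda_n}+Z$, with $W$ and $Z$ independent. Then
$$g_n(z)=E\exp\big\{z^\top W/\sqrt{\lambda_n}-|W|^2/(2\lambda_n)\big\}\le\exp(|z|^2/2).$$
For IID copies $(W_i,Z_i)$ of $(W,Z)$, evaluating $\mathbf g_n$ at $z_i=W_i/\sqrt{\lambda_n}+Z_i$ gives
\begin{equation}\label{shift}
\frac{\lambda_n}{N_n}\log\mathbf g_n\le\frac1{2N_n}\sum_i|W_i+\sqrt{\lambda_n}Z_i|^2 .
\end{equation}
The right side tends to $\cI_0(\nu)$ in probability, so (\ref{rej}) holds again.

In both cases $\sqrt{\lambda_n}\zeta_{i_nj_n^*}\tod\nu$ for every choice of $i_n$, and Lemma \ref{lem:imit} supplies $\hh$.

If $\cI_\lambda(\nu)=\theta$, apply the above to $(1-s)\nu+sN(0,\lambda I)$ with $0<s<1$. By convexity, $\cI_\lambda\le(1-s)\theta$ for this law. For each $s$, the largest bounded Lipschitz distance over $i\le N_n$ between the law of $T_n(x_{ni};\hh)$ and $Q$ has upper limit at most $2s$. Letting $s=s(n)\to0$ slowly enough finishes the proof.
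\end{pf}

\begin{pf}{Theorem \ref{thm:one}}
Here $\lambda_n\to0$, and we use the grid $\{x\}$.

(a) Take $\htl$ as in (\ref{round}). By the proof of Theorem \ref{thm:grid}(a), $T_n(x;\hh)$ is tight, and its subsequential limits have the form $\nu*\Phi$ with $\nu$ a subsequential limit of the laws of $\Gamma_1(x;\htl)$. Fix $R>\theta$ and $s\in(\theta/R,1)$, and let $B_n=\{|\Gamma_1(x;\htl)|^2>2R\}$. By concavity of $\ent$,
$$\cH_n(B_n)\le P(B_n)\log(1+\Lambda_nL_n)+1 .$$
Lemma \ref{lem:ent} with $\phi_{s,R}$, together with (\ref{quad}), gives $sRP(B_n)\le\theta P(B_n)+o(1)$. Hence $P(B_n)\to0$. Since $R>\theta$ was arbitrary, $\nu(|y|^2>2\theta)=0$.

(b) The case $\theta=0$ follows from (a). For $\theta>0$, take $M_n$ as in (\ref{Mn}) with $\kappa_n=L_n$, and let $\chi_n$ be the law of $W/\sqrt{\lambda_n}+Z$. By (\ref{shift}) with $N_n=1$, condition (\ref{rej}) holds whenever
\begin{equation}\label{single}
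\operatorname{ess\,sup}|W|^2/2<\liminf\lambda_n\log M_n .
\end{equation}
In that case Lemma \ref{lem:imit} gives $T_n(x;\hh)\tod W+Z$. The right side of (\ref{single}) equals $\theta$. For a general $W$ with $|W|^2\le2\theta$, use $(1-s)W$ and let $s\to0$ slowly.
\end{pf}

\begin{pf}{Theorem \ref{thm:main}}
Statement (\ref{clt}) is equivalent to $T_n(x;\hh)\tod\Phi$.

(a) Every subsequence has a further subsequence along which $\lambda_n$ converges. Along it, apply Theorem \ref{thm:grid}(a) with the grid $\{x\}$ and $\theta=0$.

(b) Pass to a subsequence along which $\lambda_n\to\lambda$ and $\lambda_n\kappa_n\ge\theta$ for some $\theta>0$. Along it, $n_1\ge\theta n/L_n\to\infty$. For all other $n$, and for small $n$, take $\hh=\hu$.

If $\lambda=0$, then $\kappa_n\to\infty$. With $M_n$ from (\ref{Mn}), condition (\ref{single}) holds for a constant vector $W$ with $0<|W|^2<2\theta$. The resulting limit $N(W,I)$ differs from $\Phi$.

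If $\lambda>0$, take $M_n=2$. Let $j_n^*=1$ if the first coordinate of $\zeta_{11}$ exceeds $z$, and let $j_n^*=2$ otherwise. Choose $z$ so large that the entropy of $j_n^*$ is smaller than $\theta$. The bandwidth given by Lemma \ref{lem:imit} then has entropy below $\theta\le\kappa_n$ for large $n$. The first coordinate of $\zeta_{1j_n^*}$ has positive mean, so the limit again differs from $\Phi$.
\end{pf}

\begin{pf}{Corollary \ref{cor:cases}}
By (\ref{round}) and Theorem \ref{thm:main}(a), it suffices to find a range and a function $h_n^*$ as in Section 2 with $\lambda_nL_n\to0$. In case (i), take any range that satisfies B5.1, $n_1=\lceil\sqrt n\rceil$ and $h_n^*=h_n\hat h_{n_1}/h_{n_1}$. In case (ii), take any such range and $h_n^*=\hh$. In case (iii), we necessarily have $h_n\to0$ and $nh_n\to\infty$. Take $h_n^*=\hh$ and the range $[h_n/t_n,h_nt_n]$, where $t_n\to\infty$ slowly enough.
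\end{pf}

\begin{pf}{Corollary \ref{cor:bias}}
Uniformly in $x\in\cX$, $|u|\le1$ and $h\le\hu$, Taylor's theorem gives
$$m(x+hu)=v(u)^\top\mathrm{diag}\{h^j\}_{j=0}^p\,b(x)+h^{p+1}\Big\{\frac{m^{(p+1)}(x)}{(p+1)!}u^{p+1}+o(1)\Big\}.$$
Suppose that $\hh\le\hu$ and that $S_n$ is nonsingular, which holds with probability tending to one. With all sample moments evaluated at $(x_n;\hh)$, the normal equations give
$$\hat H_n\{b_n(x_n;\hh)-b(x_n)\}=\Delta_n+\hh^{p+1}S_n^{-1}\Big\{\frac{m^{(p+1)}(x_n)}{(p+1)!}(s_{n,p+1},\dots,s_{n,2p+1})^\top+o(1)s_{n,0}\Big\}.$$
The claim follows from Lemma \ref{lem:design} and $\sqrt{n\hh}\,\hh^{p+1}=O_p(1)$.
\end{pf}

\begin{pf}{Corollary \ref{cor:cover}}
(a) The probability $P(|N(y,1)|\le z)$ decreases in $|y|$. So Theorem \ref{thm:one}(a) gives the lower bound. Theorem \ref{thm:one}(b) with $W=\sqrt{2\theta}\,u$ shows that it is attained.

(b) Take $n_1=n$ and $B=\{y:|u^\top y|\le z\}$. If the bound fails, then $L_n/N_n^*\to\theta<\kl(\gamma,\gamma_0)$ along a subsequence. Apply Theorem \ref{thm:grid}(a) to the $N_n^*$ points, with $\htl$ as in (\ref{round}). It yields a limit $Q$ with $\KL(Q\|\Phi)\le\theta$. This law has a density, so $Q(B)\le\gamma$. Relative entropy does not increase when the laws are restricted to the partition $\{B,B^c\}$. Hence $\KL(Q\|\Phi)\ge\kl(\gamma,\gamma_0)$, a contradiction.

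Conversely, let $0<\gamma'<\gamma$ and $Q=\gamma'\Phi(\cdot|B)+(1-\gamma')\Phi(\cdot|B^c)$, so that $\KL(Q\|\Phi)=\kl(\gamma',\gamma_0)$. Since $\hu L_n\to0$, the interval $\cX$ contains a grid of $N_n=\lfloor L_n/\kl(\gamma',\gamma_0)\rfloor$ points for large $n$. Theorem \ref{thm:grid}(b) with $\kappa_n=L_n$ gives a bandwidth for which $\max_i\mathrm{cp}_n(x_{ni})\to\gamma'$. For this bandwidth, $N_n^*\ge N_n$ for large $n$. Let $\gamma'\uparrow\gamma$ slowly.
\end{pf}

\end{document}
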